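# A WEIGHTED VARIATIONAL PRINCIPLE OF ARBITRARY ORDER WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a weighted form of Ekeland's variational principle in which the perturbation is of class $C^k$ and each of its derivatives is controlled by its own nondecreasing radial weight. It holds in Banach spaces having a $C^k$ bump function with bounded derivatives. In dimension at least two and for a starting point at the origin, our condition on the localization radius is necessary and sufficient up to a constant factor. We also determine all Banach spaces of dimension at least two, and all such systems of weights, for which arbitrarily small perturbations always produce a minimum. As an application, we obtain minimizers under a weighted Palais-Smale condition of second order.

*Mathematics Subject Classification.* 58E30, 49J52, 46B20, 46G25.

*Key words and phrases.* Ekeland's principle; smooth variational principle; separating polynomial; Palais-Smale condition.

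## 1. Introduction

Let $\Phi$ be lower semicontinuous and bounded below on a complete metric space, and let $\Phi(u)\le\inf\Phi+\varepsilon<\infty$. Ekeland's principle [7] gives, for each $\delta>0$, a point $v$ within distance $\delta$ of $u$ which minimizes $\Phi$ plus a perturbation of slope at most $\varepsilon/\delta$.

On unbounded spaces one wants this slope to decay at infinity. El Amrouss and Tsouli [8, Theorem 2.2] consider continuous nondecreasing weights $\alpha$ subject to a polynomial growth condition, such as $(1+s)^k$ and $(1+s)^k\log(2+s)$. They find $v$ with $\Phi(v)\le\Phi(u)$, $d(u,v)\le\delta\alpha(d(x_0,v))$ and
$$\Phi(w)\ge\Phi(v)-\frac{\varepsilon}{\delta\alpha(d(x_0,w))}\,d(v,w).$$
Their proof gives this inequality for those $w$ in a ball about $u$ which are at least as far from the base point $x_0$ as $v$. Zhong [14] had obtained a weighted principle valid in all directions when $\int^\infty ds/\alpha(s)=\infty$. Suzuki [13] showed that the associated compactness condition needs no continuity of $\alpha$, and that this range of weights cannot be enlarged.

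These results concern first derivatives only. The smooth principles of Borwein and Preiss [2] and of Deville, Godefroy and Zizler [5, 6] also control higher derivatives, but without a prescribed decay. See [9] for converses and [1] for manifolds.

In this note we prescribe a weight for every derivative. We look for a perturbation $g$ such that $\Phi+g$ has a minimum and
$$\alpha_j(\|x\|)\,\|D^jg(x)\|\le\varepsilon/\delta\qquad(x\in X,\ 1\le j\le k),$$
where the $\alpha_j$ are arbitrary nondecreasing functions. Suppose that they are positive and that $\dim X\ge2$. We show that such a $g$ exists for all $\Phi,\varepsilon,\delta$ if and only if $X$ has a $C^k$ bump function with bounded derivatives and
$$\int_0^\infty\min_{1\le j\le k}\frac{s^{j-1}}{\alpha_j(s)}\,ds=\infty .$$
Thus the two model weights of order $k$ in [8], which violate Zhong's condition when $k>1$, are admissible for the $k$-th derivative. When some derivatives are left free, the only further possibility comes from polynomials (Theorem 2.4). We also find how far $v$ must be allowed to move from $u$ (Theorems 2.2 and 2.3). For $k\ge3$ the answer depends on the geometry of $X$.

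In Hilbert spaces, where [8] applies its principle, we thus obtain a strong global minimum and estimates of all orders, with no growth condition. Our statements need a linear structure and contain an unspecified constant, so they do not include the metric statement of [8]. For $k=1$ they amount to a smooth form of the results of Zhong and Suzuki. The new content lies in $k\ge2$.

Two of our tools are borrowed. Lemma 2.7 is the iteration of Borwein and Preiss, in the form given by Li and Shi [11]. The telescoping of local polynomial approximations in Lemma 2.8 is Campanato's device [3].

## 2. Weighted variational principles of order $k$

Throughout, $X$ is a real Banach space with $\dim X\ge2$, $k\ge1$ is an integer, and $1/0=\infty$. Open and closed balls are written $B(u,R)$ and $\bar B(u,R)$. A minimum at $v$ is *strong* if every minimizing sequence converges to $v$.

**Definition 2.1.** A *weight system of order $k$* is a family $\alpha=(\alpha_1,\dots,\alpha_k)$ of nondecreasing functions $[0,\infty[\,\to[0,\infty[$ with $\alpha_k(0)>0$. For $g\in C^k(X)$ and $s>0$ we put
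$$[g]_\alpha=\max_{1\le j\le k}\ \sup_{x\in X}\ \alpha_j(\|x\|)\|D^jg(x)\|,\qquad \omega_\alpha(s)=\min_{1\le j\le k}\frac{s^{j-1}}{\alpha_j(s)}.$$
For $u\in X$, the system $\alpha^u$ is defined by $\alpha^u_j(s)=\alpha_j(\|u\|+s)$.

**Examples.**

(1) If $\alpha_j(s)=(1+s)^j\log(2+s)$ for all $j$, then $\int_0^\infty\omega_\alpha=\infty$. The integral converges as soon as one of the logarithms is squared.

(2) The weights cannot be tested one at a time. Let $s_n=2^{n^2}$ and
$$\alpha_1(s)=\min\{s_n: n\text{ even},\ s_n\ge s\},\qquad \alpha_2(s)=\min\{s_n^2: n\text{ odd},\ s_n\ge s\}.$$
Both $\int^\infty ds/\alpha_1$ and $\int^\infty s\,ds/\alpha_2$ diverge. However, $\int_{s_{n-1}}^{s_n}\omega_\alpha\le s_n/s_{n+1}$, so $\int_0^\infty\omega_\alpha<\infty$.

We say that $X$ has property $(B_k)$ if it carries a nonzero $C^k$ function with bounded support and bounded derivatives up to order $k$. Polynomials are always assumed continuous. A polynomial $P$ is *separating* if $\inf_{\|x\|=1}P(x)>P(0)$, and *coercive* if $P(x)\to\infty$ as $\|x\|\to\infty$. Either property forces $\deg P\ge2$.

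Let $m$ be the least degree of a separating polynomial on $X$ if there is one of degree less than $k$, and let $m=k$ otherwise. Define, with values in $]0,\infty]$,
$$\rho_\alpha(t)=\min_{1\le j\le m}\frac{t^{j-m}}{\alpha_j(t)},\qquad \sigma_\alpha(r)=\inf_{t\ge r}\Big\{\rho_\alpha(t)+\int_r^t\frac{\omega_\alpha(s)}{s^m}\,ds\Big\},$$
$$\Lambda_\alpha(R)=\int_0^R\omega_\alpha(s)\,ds+R^m\sigma_\alpha(R).$$
The function $s^{1-k}\omega_\alpha(s)$ is nonincreasing, so $R\,\omega_\alpha(R)\le k\int_0^R\omega_\alpha$. Taking $t=R$ in the infimum, we get
$$\int_0^R\omega_\alpha\le\Lambda_\alpha(R)\le(k+1)\int_0^R\omega_\alpha\qquad\text{if }m=k.\tag{2.1}$$
This always applies when $k\le2$.

**Theorem 2.2.** *Let $X$ have property $(B_k)$. There is $K>0$, depending only on $X$ and $k$, for which the following holds. Let $\alpha$ be a weight system of order $k$, and let $\Phi:X\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous and bounded below. Let $\varepsilon,\delta,R>0$ and $u\in X$ satisfy*
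$$\Phi(u)\le\inf_X\Phi+\varepsilon,\qquad \Lambda_{\alpha^u}(R)\ge K\delta .$$
*Then there are $v\in X$ and $g\in C^k(X)$ such that*

(i) *$\Phi(v)\le\Phi(u)$;*

(ii) *$\|u-v\|<R$;*

(iii) *$[g]_\alpha\le\varepsilon/\delta$;*

(iv) *$\Phi+g$ has a strong minimum on $\bar B(u,R)$ at $v$.*

*The ball in* (iv) *can be replaced by $X$ if $\int_0^R\omega_{\alpha^u}\ge K\delta$, or if $m=k$, or if $X$ has a coercive polynomial of degree $m$.*

A Hilbert space has $(B_k)$ for all $k$, with $m=\min\{k,2\}$. There the minimum can always be taken global. The next result shows that the condition on $R$ is the right one.

**Theorem 2.3.** *Fix $\alpha,\varepsilon,\delta,R$ and $u$. Suppose that* (i)–(iv) *can be achieved for every proper lower semicontinuous $\Phi$ with $\Phi(u)\le\inf_X\Phi+\varepsilon$. Then the following hold, with $c>0$ depending only on $k$.*

(1) *If $u=0$, then $\Lambda_\alpha(R)\ge c\delta$.*

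(2) *If $u\ne0$ and $\dim X\ge3$, then $\Lambda_\beta(R)\ge c\delta$, where $\beta_j(s)=\alpha_j\big((\|u\|+s)/3\big)$.*

The nondecreasing comparison functions of [8] satisfy $\alpha_j(3s)\le M\alpha_j(s)$ for some $M$. For such weights, (2) gives $\Lambda_{\alpha^u}(R)\ge c\delta/M$. So when $\dim X\ge3$, Theorem 2.2 is then optimal up to a constant at every starting point.

**Theorem 2.4.** *For a weight system $\alpha$ of order $k$, the following are equivalent.*

(a) *For every proper lower semicontinuous $\Phi$ bounded below on $X$ and every $\eta>0$, there is $g\in C^k(X)$ with $[g]_\alpha\le\eta$ such that $\Phi+g$ has a strong minimum on $X$.*

(b) *For every bounded continuous $\Phi$ on $X$, there is $g\in C^k(X)$ with $[g]_\alpha\le1$ such that $\Phi+g$ attains its infimum.*

(c) *Either $X$ has $(B_k)$ and $\int_0^\infty\omega_\alpha=\infty$, or $X$ has a coercive polynomial $P$ with $[P]_\alpha<\infty$.*

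The second alternative in (c) cannot occur if $\alpha_1\not\equiv0$.

The proofs rest on four lemmas. We drop the subscript $\alpha$ from $\omega,\rho,\sigma,\Lambda$. Given $R>0$, put
$$r_n=2^nR,\qquad c_n=r_n\omega(r_n)=\min_j\frac{r_n^j}{\alpha_j(r_n)}\qquad(n\in\mathbb Z).$$
Since $s^{1-k}\omega(s)$ is nonincreasing,
$$2^{-k}\int_{r_n}^{r_{n+1}}\omega\ \le\ c_n\ \le\ 2^k\int_{r_{n-1}}^{r_n}\omega.\tag{2.2}$$

Suppose that $X$ has $(B_k)$. By translating and dilating a bump function and composing it with a smooth real function, we obtain $b\in C^k(X,[0,1])$ with bounded derivatives, and an integer $L\ge1$, such that
$$b(x)=0\ \text{ if }\|x\|\le2^{-L},\qquad b(x)=1\ \text{ if }\|x\|\ge1.$$
The derivatives of $b(\cdot/r_n)$ vanish at $x$ unless $r_{n-L}\le\|x\|\le r_n$. This happens for at most $L+1$ indices $n$, and for these $\alpha_j(\|x\|)c_nr_n^{-j}\le1$. Hence, for every finite set $I\subset\mathbb Z$,
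$$\Big[\sum_{n\in I}c_n\,b(\cdot/r_n)\Big]_\alpha\le C(X,k).\tag{2.3}$$

**Lemma 2.5.** *Let $P$ be a polynomial of degree at most $l$.*

(1) *If $\liminf_{\|x\|\to\infty}P(x)>\inf_XP$, there is a polynomial $Q$ of degree at most $l$ with $Q(0)=0$ and $Q(x)\ge\|x\|$ for $\|x\|\ge1$.*

(2) *Let $X$ be reflexive. Suppose that $P$ is separating and $E=\bar B(0,1)$, or that $P$ is coercive and $E=X$. Then there is a polynomial $Q$ of degree at most $l$ with $Q(0)=0$, $Q\ge0$ on $E$, and $Q\ge1$ on $E\setminus B(0,1)$.*

*Proof.* (1) After a translation, a dilation and an affine change of the values, we have $P(0)=0$ and $P\ge1$ outside $B(0,1)$. For $\|x\|\ge1$, the polynomial $\varphi(t)=P(tx)$ is positive on $[1,2]$. All norms on real polynomials of degree at most $l$ are equivalent, so
$$1\le\varphi(1/\|x\|)\le\frac1{\|x\|}\max_{[0,1]}|\varphi'|\le\frac{C_l}{\|x\|}\int_1^2\varphi(t)\,dt .$$
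Take $Q(x)=C_l\int_1^2P(tx)\,dt$.

(2) Using (1) in the coercive case, we may assume that $P(0)=0$ and $P(x)\ge\|x\|$ on $E\setminus B(0,1)$. By Stegall's theorem [12], a bounded continuous function on the closed unit ball of a reflexive space acquires a strong minimum after an arbitrarily small linear perturbation. So there is $\xi\in X^*$ with $\|\xi\|\le1/2$ such that $P_1=P+\xi$ has a strong minimum on $\bar B(0,1)$, say at $x_1$.

We have $P_1(0)=0$ and $P_1\ge1/2$ on $E\setminus B(0,1)$. Hence $\|x_1\|<1$ and the minimum is strong on $E$. For $A$ large,
$$Q(x)=A\big[P_1\big(x_1+(1-\|x_1\|)x\big)-P_1(x_1)\big]$$
has the required properties. □

**Lemma 2.6.** *Let $X$ have $(B_k)$, let $0<\lambda<\Lambda(R)$, and put $E=\bar B(0,R)$. There is $G\in C^k(X)$ such that*
$$[G]_\alpha\le C_0,\qquad G(0)=0,\qquad G\ge0\ \text{on }E,\qquad G\ge\lambda\ \text{on }E\setminus B(0,R),$$
*where $C_0$ depends only on $X$ and $k$. One may take $E=X$ if $\lambda<\int_0^R\omega$, or if $m=k$, or if $X$ has a coercive polynomial of degree $m$.*

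*Proof.* *Case 1: $\lambda<(k+1)\int_0^R\omega$.* By (2.1), this includes the case $m=k$. Put
$$G=(k+1)2^k\sum_{n=-N}^{-1}c_n\,b(\cdot/r_n).$$
By (2.2), $G\ge(k+1)\int_{r_{-N}}^R\omega$ outside $B(0,R)$. In view of (2.3), $G$ satisfies all the requirements with $E=X$ when $N$ is large.

*Case 2: $\lambda\ge(k+1)\int_0^R\omega$.* Now $2\le m<k$, and the number $\kappa=\lambda/(2R^m)$ satisfies $\kappa<\sigma(R)$. A space having a bump function with uniformly continuous derivative is superreflexive [6, Chapter V]. So Lemma 2.5(2) provides a polynomial $Q$ of degree at most $m$. We use its global version if $X$ has a coercive polynomial of degree $m$. The function $G$ will be obtained by damping $Q$ gradually over the scales larger than $R$.

The function $\rho$ is nonincreasing. From this and the definition of $\sigma$ we get $\sigma\le\rho$ and
$$\sigma(r')\le\sigma(r)\le\sigma(r')+\int_r^{r'}\omega(s)s^{-m}\,ds\qquad(r<r').$$
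Let $\kappa_n=\min\{\kappa,\sigma(r_n)\}$ for $n\ge0$. Then $\kappa_0=\kappa$ and, by (2.2),
$$\kappa_n\le\rho(r_n),\qquad 0\le\kappa_n-\kappa_{n+1}\le2^kc_nr_n^{-m}.\tag{2.4}$$
Define
$$\chi(x)=\kappa-\sum_{n\ge0}(\kappa_n-\kappa_{n+1})\,b(x/r_n),\qquad \Pi(x)=2R^m\big(Q(x/R)-1\big),\qquad G=\lambda+\chi\Pi .$$
The sum is locally finite, $0\le\chi\le\kappa$, and $\chi(0)=\kappa$. Therefore $G(0)=0$. Moreover $G(x)\ge0$ wherever $Q(x/R)\ge0$, and $G(x)\ge\lambda$ wherever $Q(x/R)\ge1$.

It remains to bound $[G]_\alpha$. Below, $C$ depends only on $X$ and $k$. Fix $x$, and let $l\ge0$ be the least index with $\|x\|\le r_l$. Then $\chi(x)\le\kappa_l$. Also $\|D^i\Pi(x)\|\le Cr_l^{m-i}$ for $0\le i\le m$, and $D^i\Pi=0$ for $i>m$. Expand $D^j(\chi\Pi)(x)$ by Leibniz's rule.

The term $\chi D^j\Pi$ occurs only if $j\le m$. In that case (2.4) gives
$$\alpha_j(\|x\|)\,\chi(x)\,\|D^j\Pi(x)\|\le C\alpha_j(r_l)\,\kappa_l\,r_l^{m-j}\le C .$$

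In every other nonzero term, $i\ge1$ derivatives fall on $\chi$ and $j-i\le m$. Only the indices $n\ge0$ with $r_{n-L}\le\|x\|\le r_n$ contribute. There are at most $L+1$ of them, and they satisfy $r_l\le r_n$. After multiplication by $\alpha_j(\|x\|)$, each contributes at most
$$C\alpha_j(r_n)\cdot c_nr_n^{-m}\cdot r_n^{-i}\cdot r_n^{m-j+i}=C\alpha_j(r_n)\,c_nr_n^{-j}\le C.\qquad\square$$

**Lemma 2.7.** *Let $X$ have $(B_k)$, and let $F:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and bounded below. Suppose that $F(z_0)<\infty$ and that $Z=\{F\le F(z_0)\}$ is bounded. For each $\eta>0$ there is $h\in C^k(X)$, with $h\ge0$ and $[h]_\alpha\le\eta$, such that $F+h$ has a strong minimum at a point $v$ satisfying $(F+h)(v)\le F(z_0)$.*

*Proof.* Let $\mu_n=\mu2^{-n(k+1)}$ with $\mu>0$. For any points $z_n\in Z$, the series
$$h=\sum_{n\ge1}\mu_n\,b\big(2^n(\cdot-z_n)\big)$$
converges uniformly together with its first $k$ derivatives. These derivatives are supported in a fixed bounded set, on which the weights are bounded. So we can fix $\mu$ so small that $[h]_\alpha\le\eta$ for every choice of the $z_n$.

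Put $F_0=F$, and choose successively $z_n$ and $F_n$ with
$$F_{n-1}(z_n)\le\min\{F_{n-1}(z_{n-1}),\ \inf F_{n-1}+\mu_n/2\},\qquad F_n=F_{n-1}+\mu_nb\big(2^n(\cdot-z_n)\big).$$
The numbers $F_n(z_n)=F_{n-1}(z_n)$ decrease to a limit $\ell\le F(z_0)$. In particular $z_n\in Z$. Furthermore,
$$F_n(x)\ge F_n(z_n)+\mu_n/2\qquad\text{if }\|x-z_n\|\ge2^{-n}.\tag{2.5}$$
For $i>n$ we have $F_n(z_i)\le F_i(z_i)\le F_n(z_n)$, so $\|z_i-z_n\|<2^{-n}$. Thus $(z_n)$ converges to some $v$.

Lower semicontinuity gives $F_n(v)\le\ell$ for all $n$, whence $(F+h)(v)\le\ell$. By (2.5), $(F+h)(x)\ge\ell+\mu_n/2$ whenever $\|x-v\|\ge2^{1-n}$. Hence $F+h$ has a strong minimum at $v$. □

*Proof of Theorem 2.2.* Since $\alpha_j(\|u+x\|)\le\alpha_j^u(\|x\|)$, a translation reduces the proof to the case $u=0$, with $\alpha^u$ in place of $\alpha$. Let $K=5C_0$, and take $G$ and $E$ from Lemma 2.6 with $\lambda=4C_0\delta$. The function $g_0=\varepsilon G/(2C_0\delta)$ satisfies $[g_0]_\alpha\le\varepsilon/(2\delta)$, and $g_0\ge2\varepsilon$ on $E\setminus B(0,R)$.

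Let $F=\Phi+g_0$ on $E$ and $F=\infty$ elsewhere. Then $F\ge\Phi$, $F(0)=\Phi(0)$, and $\{F\le F(0)\}\subset B(0,R)$. Apply Lemma 2.7 with $z_0=0$ and $\eta=\varepsilon/(2\delta)$. The resulting point $v$ and the function $g=g_0+h$ satisfy (i)–(iv), with a strong minimum on $E$. □

The converse results depend on the following rigidity property, which does not require $(B_k)$.

**Lemma 2.8.** *There is $C_1>0$, depending only on $k$, such that the following hold whenever $g\in C^k(X)$ and $[g]_\alpha\le1$.*

(1) *Let $\Lambda$ be formed with any integer $m\in[1,k]$. If $\Lambda(R)<\infty$, there is a polynomial $Q$ of degree less than $m$ with $|g-Q|\le C_1\Lambda(R)$ on $\bar B(0,R)$.*

(2) *If $\int_0^\infty\omega<\infty$, there is a polynomial $P$ of degree less than $k$ with*
$$|g(x)-P(x)|\le C_1\int_{\|x\|/4}^\infty\omega\qquad(x\in X).$$

*Proof.* Here $C$ depends only on $k$. Let $A_n=\{r_n\le\|x\|\le r_{n+2}\}$. The unit circle of a normed plane has length at most $8$. Since $\dim X\ge2$, any two points of $A_n$ are therefore joined in $A_n$ by a path of length at most $10r_n$.

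Let $T$ be the Taylor polynomial of $g$ of order $j-1$ at some point of $A_n$. Integrating $j$ times along such paths, we find
$$|g-T|\le(10r_n)^j/\alpha_j(r_n)\quad\text{on }A_n.\tag{2.6}$$
Next, suppose that a polynomial $S$ of degree less than $k$ satisfies $|S|\le M$ on $\{r\le\|x\|\le2r\}$. Restricting $S$ to rays shows that its homogeneous parts satisfy
$$|S^{(i)}(x)|\le CM(\|x\|/r)^i\qquad(x\in X,\ 0\le i<k).\tag{2.7}$$

(1) Fix $t\ge R$ with $\rho(t)<\infty$, and let $N\ge0$ satisfy $r_{N-1}<t\le r_N$. Put $e_n=c_n$ for $n<N$ and $e_N=r_N^m\rho(r_N)$. By (2.6) there are polynomials $P_n$, $n\le N$, of degree less than $k$ such that $|g-P_n|\le Ce_n$ on $A_n$. For $n=N$ we use an index $j\le m$, so that $\deg P_N<m$.

The difference $S_n=P_n-P_{n+1}$ is bounded by $C(e_n+e_{n+1})$ on $A_n\cap A_{n+1}$. Thus (2.7) applies to it with $r=r_{n+1}$.

If $0<\|x\|\le R$, then $x\in A_l$ for some $l<0$, and
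$$|g(x)-P_0(x)|\le Ce_l+\sum_{l\le n<0}|S_n(x)|\le C\sum_{n\le0}e_n .$$
By continuity this bound also holds at $x=0$.

Let $Q$ be the sum of the homogeneous parts of $P_0$ of degree less than $m$. Since $\deg P_N<m$, the remaining parts of $P_0$ are those of $\sum_{0\le n<N}S_n$. So (2.7) gives
$$|P_0-Q|\le C\sum_{n=0}^N2^{-nm}e_n\quad\text{on }\bar B(0,R).$$
We have $2^{-Nm}e_N\le R^m\rho(t)$, and for $n<N$ we estimate $e_n$ by (2.2). On $\bar B(0,R)$ this yields
$$|g-Q|\le C\sum_{n\le N}\min\{1,2^{-nm}\}\,e_n\le C\Big(\int_0^R\omega+R^m\int_R^t\frac{\omega(s)}{s^m}\,ds+R^m\rho(t)\Big).$$
It remains to choose $t$ so that the last bracket is at most $2\Lambda(R)$.

(2) Take $R=1$, and choose $P_n$ as above with $e_n=c_n$ for all $n\in\mathbb Z$. By (2.2), $\sum c_n<\infty$. By (2.7), the homogeneous parts of $P_n$ then converge in norm as $n\to\infty$. Let $P$ be the limit polynomial. If $r_l\le\|x\|<r_{l+1}$, then
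$$|g(x)-P(x)|\le Cc_l+\sum_{n\ge l}|S_n(x)|\le C\sum_{n\ge l}c_n\le C\int_{\|x\|/4}^\infty\omega .$$
The case $x=0$ follows by continuity. □

*Proof of Theorem 2.3.* Let $\Phi(u)=\varepsilon$, let $\Phi=0$ outside $B(u,R)$, and let $\Phi=\infty$ elsewhere. This function is lower semicontinuous. Conditions (i) and (ii) force $v=u$, so (iv) gives
$$g(u+y)\ge g(u)+\varepsilon\qquad\text{for }\|y\|=R.\tag{2.8}$$

If $u=0$, put $Y=X$ and $\beta=\alpha$. Otherwise let $Y$ be the kernel of a norming functional of $u$. For $y\in Y$ we then have $\|u+y\|\ge\|u\|$, and hence $3\|u+y\|\ge\|u\|+\|y\|$. In both cases $\dim Y\ge2$, and the function $f(y)=(\delta/\varepsilon)g(u+y)$ on $Y$ satisfies $[f]_\beta\le1$.

The space $Y$ has no separating polynomial of degree less than $m$. This is clear if $Y=X$. If $Y$ is a hyperplane and $Q$ is separating on $Y$, then
$$y+tu\mapsto Q(y)+At^2$$
has the same degree as $Q$. It is separating on $X$ for large $A$, because $Q$ is bounded and uniformly continuous on bounded sets.

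Apply Lemma 2.8(1) to $f$ on $Y$; we may assume $\Lambda_\beta(R)<\infty$. By (2.8), the resulting polynomial $Q$ satisfies
$$Q(y)-Q(0)\ge\delta-2C_1\Lambda_\beta(R)\qquad(y\in Y,\ \|y\|=R).$$
Since $Q(R\,\cdot)$ is not separating, $\Lambda_\beta(R)\ge\delta/(2C_1)$. □

*Proof of Theorem 2.4.* We begin with an observation. Suppose that $[f]_\alpha<\infty$ and that $\liminf_{\|x\|\to\infty}f(x)>f(v)$ for some $v$. Since $D^kf$ is bounded, all derivatives of $f$ up to order $k$ are bounded on bounded sets. Composing $f$ with a smooth bump supported near $f(v)$ shows that $X$ has $(B_k)$.

(c)⇒(a). Fix $u$ with $\Phi(u)<\infty$. In the first alternative, $\omega_{\alpha^u}(s)\ge2^{1-k}\omega(2s)$ for $s>\|u\|$, so $\int_0^\infty\omega_{\alpha^u}=\infty$. Thus the global form of Theorem 2.2 applies for every $\delta$, once $R$ is large.

In the second alternative, $X$ has $(B_k)$ by the observation. Choose $\tau>0$ with $\tau[P]_\alpha\le\eta/2$, and apply Lemma 2.7 to the coercive function $\Phi+\tau P$, with $\eta/2$ in place of $\eta$.

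(a)⇒(b) is immediate.

(b)⇒(c). Suppose first that $\int_0^\infty\omega=\infty$, and take $\Phi(x)=1/(1+\|x\|)$. If $v$ minimizes $\Phi+g$, then $\liminf_{\|x\|\to\infty}g(x)\ge g(v)+\Phi(v)$. So $X$ has $(B_k)$.

Now suppose that $\int_0^\infty\omega<\infty$. Put $T(x)=C_1\int_{\|x\|/4}^\infty\omega$, which is positive, bounded and continuous. Take $\Phi=2T$. Let $v$ minimize $\Phi+g$, where $[g]_\alpha\le1$, and let $P$ be given by Lemma 2.8(2). Then
$$P(x)+3T(x)\ge(\Phi+g)(x)\ge(\Phi+g)(v)\ge P(v)+T(v)\qquad(x\in X).$$
Hence $\liminf_{\|x\|\to\infty}P(x)>P(v)$. By Lemma 2.5(1) there is a coercive polynomial $Q$ with $\deg Q\le\deg P$.

If $\alpha_j\not\equiv0$, then $D^jg$ is bounded outside a ball, so $g(te)=O(t^j)$ as $t\to\infty$ for each $e\in X$. As $g-P$ is bounded, this gives $\deg P\le j$. If $\alpha_j$ is unbounded, the same argument gives $g(te)=o(t^j)$ and $\deg P<j$. Consequently $[Q]_\alpha<\infty$. □

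**Remark 2.9.** The geometry of $X$ has a visible effect from order three on.

(1) Take the constant weights $\alpha=(1,0,M)$ and $R\le\sqrt M$. In a Hilbert space, $\Lambda(R)$ is comparable to $R^2/\sqrt M$. In $\ell_4$, which has $(B_3)$ but no separating polynomial of degree two, it is comparable to $R^3/M$. For small $\delta$ and $u=0$, the optimal radii are therefore of order $\delta^{1/2}M^{1/4}$ and $(\delta M)^{1/3}$ respectively.

(2) Let $\alpha=(0,0,\alpha_3)$ with $\int_0^\infty s^2\,ds/\alpha_3(s)<\infty$. Then (a) holds exactly when $X$ has a coercive polynomial of degree two, that is, when $X$ is isomorphic to a Hilbert space.

## 3. Applications

In this section $X$ has property $(B_2)$, as every Hilbert space does. We fix a pair $\alpha=(\alpha_1,\alpha_2)$ of positive nondecreasing weights. The function $\Phi:X\to\mathbb R$ is lower semicontinuous, Gâteaux differentiable and bounded below, and $a=\inf_X\Phi$. We put
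$$\mu_\Phi(v)=\inf_{\|h\|=1}\ \liminf_{t\to0}\frac{\Phi(v+th)+\Phi(v-th)-2\Phi(v)}{t^2}.$$
For a $C^2$ function this equals $\inf_{\|h\|=1}\Phi''(v)(h,h)$.

**Definition 3.1.** The function $\Phi$ satisfies $(C_c^{\alpha_1,\alpha_2})$ if every sequence $(v_n)$ with
$$\Phi(v_n)\to c,\qquad \alpha_1(\|v_n\|)\|\Phi'(v_n)\|\to0,\qquad \liminf_{n\to\infty}\alpha_2(\|v_n\|)\,\mu_\Phi(v_n)\ge0\tag{3.1}$$
has a convergent subsequence.

**Remark 3.2.** Dropping the last requirement in (3.1) gives the more restrictive condition $(C_c^{\alpha_1})$ of [8], which is Cerami's condition [4] when $\alpha_1(s)=1+s$. For unweighted Palais-Smale conditions with second order information, see [10].

If $g\in C^2(X)$ and $\Phi+g$ has a local minimum at $v$, then $\Phi'(v)=-Dg(v)$ and $\mu_\Phi(v)\ge-\|D^2g(v)\|$. Hence
$$\alpha_1(\|v\|)\|\Phi'(v)\|\le[g]_\alpha,\qquad \alpha_2(\|v\|)\,\mu_\Phi(v)\ge-[g]_\alpha.\tag{3.2}$$

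Our first application weakens the hypotheses of [8, Theorem 3.3].

**Theorem 3.3.** *If $\Phi$ has a bounded minimizing sequence and satisfies $(C_a^{\alpha_1,\alpha_2})$, then $\Phi$ attains its infimum.*

*Proof.* Let $(u_n)$ be bounded with $\Phi(u_n)\le a+1/n$. There is $\delta>0$ such that $\int_0^1\omega_{\alpha^{u_n}}\ge K\delta$ for all $n$. Apply Theorem 2.2 with $R=1$ and $\varepsilon=1/n$. By (3.2), the resulting points $v_n$ satisfy (3.1) with $c=a$. A subsequence converges, and its limit minimizes $\Phi$ by lower semicontinuity. □

**Theorem 3.4.** *Assume that*
$$\int_0^\infty\min\Big\{\frac1{\alpha_1(s)},\frac{s}{\alpha_2(s)}\Big\}\,ds=\infty.\tag{3.3}$$
*If $\Phi$ satisfies $(C_a^{\alpha_1,\alpha_2})$, then $\{\Phi\le a+\tau\}$ is bounded for some $\tau>0$, and $\Phi$ attains its infimum.*

*Proof.* Suppose that all these sublevel sets are unbounded, and fix $n\ge1$. With $r_i=2^i$, (2.2) and (3.3) give $\sum_{i\ge0}c_i=\infty$. Choose a finite set $I$ of indices such that $r_{i-L}\ge n$ for $i\in I$ and $\sum_{i\in I}c_i\ge2$. The function
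$$\psi=\sum_{i\in I}c_i\big(1-b(\cdot/r_i)\big)$$
is nonnegative, has bounded support, and is at least $2$ on $B(0,n)$. By (2.3), $[\psi]_\alpha\le C$ with $C$ independent of $n$.

Pick $u$ with $\psi(u)=0$ and $\Phi(u)\le a+1/n$. Apply Theorem 2.2 to $\Phi+\psi/n$, with $\varepsilon=1/n$, $\delta=1$ and $R$ large. The resulting point $v_n$ satisfies
$$\Phi(v_n)+\psi(v_n)/n\le a+1/n .$$
Thus $\psi(v_n)\le1$, and so $\|v_n\|\ge n$. Moreover, $v_n$ locally minimizes $\Phi+g_n$ for some $g_n$ with $[g_n]_\alpha\le(C+1)/n$. By (3.2), the sequence $(v_n)$ satisfies (3.1) with $c=a$. It has no convergent subsequence, which is a contradiction.

The last assertion now follows from Theorem 3.3. □

If $\int^\infty ds/\alpha_1=\infty$, then (3.3) holds with $\alpha_2(s)=(1+s)\alpha_1(s)$. Hence Theorem 3.4 contains [8, Corollary 3.8], and requires compactness only of the sequences that also satisfy this second order estimate.

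The following example shows that (3.3) cannot be relaxed.

**Example.** Let $X$ be a Hilbert space, and suppose that the integral in (3.3) is finite. The function
$$\nu(s)=\min\Big\{\frac1{s\alpha_1(s)},\frac1{\alpha_2(s)}\Big\}\qquad(s\ge0)$$
is positive, bounded and nonincreasing. Choose a smooth nonincreasing $\varphi$ with $\varphi=\nu(0)$ on $[0,1]$ and $\varphi(n+1)=\nu(n)$ for all integers $n\ge0$. Then $\varphi\ge\nu$, and $\varphi(s)\le\nu(s-2)$ for $s\ge2$. So
$$\Phi(x)=\int_{\|x\|}^\infty s\,\varphi(s)\,ds$$
is finite, smooth and positive, and its infimum $0$ is not attained.

We have $\Phi'(x)=-\varphi(\|x\|)x$, and $\Phi''(x)(h,h)=-\varphi(\|x\|)$ for unit vectors $h\perp x$. Therefore, at every $x$,
$$\alpha_1(\|x\|)\|\Phi'(x)\|\ge1\qquad\text{or}\qquad\alpha_2(\|x\|)\,\mu_\Phi(x)\le-1 .$$
No sequence satisfies (3.1), so $(C_0^{\alpha_1,\alpha_2})$ holds.

Combining this example with Theorem 3.4, we obtain the exact range of weights.

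**Corollary 3.5.** *Let $H$ be a Hilbert space of dimension at least two, and let $\alpha_1,\alpha_2$ be positive and nondecreasing. The following are equivalent.*

(1) *Condition* (3.3) *holds.*

(2) *Every lower semicontinuous, Gâteaux differentiable $\Phi:H\to\mathbb R$ which is bounded below and satisfies $(C_a^{\alpha_1,\alpha_2})$ at $a=\inf_H\Phi$ attains its infimum.*
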